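# A Short Proof of the Exposure Reduction for Causal Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Yan, Wang, Su and Zhang (2026) showed that the steady-state welfare of a seed set can be approximated from expected activations and expected exposure counts. The error is bounded by response curvature times a second factorial moment, and it is $O(\varepsilon^2)$ when edges are live independently with probability at most $\varepsilon$. We prove this theorem in full without the discrete Taylor expansion or the path enumeration of the original argument. The curvature bound is Jensen's inequality, applied before and after adding an interpolated quadratic to the response. The rate holds because every active non-seed node has a live incoming edge, and different nodes have different incoming edges. The proof needs no auxiliary lemmas. Its constants are quadratic in the in-degrees and independent of the seed budget.

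## 1 Introduction

When a treatment spreads through a network, a person's outcome can depend on how many of their contacts eventually receive it. Influence maximization traditionally scores a seed set by its expected reach (Kempe et al., 2003). Cao et al. (2026) score it by the expected sum of final outcomes, which are nonlinear functions of random exposure counts. Their main result, the exposure reduction (their Theorem 4.3), bounds the error made by evaluating these functions at the mean counts. Their guarantees for welfare estimation and seed selection rest on it.

Consider one user and the contacts who can expose that user. If at most one non-seed contact can become active, the exposure takes two adjacent values. The interpolated response is linear between them, so using the mean is exact. Errors therefore come from pairs of active non-seed contacts. A proof has to bound the cost of each pair and the expected number of pairs.

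The original proof does this in six lemmas. Three bound the cost through a discrete second-order expansion and a supporting line (Lemmas D.9–D.11). The other three bound the exposure moments by union bounds over simple paths from the seeds and over pairs of such paths, which may overlap (Lemmas D.13, D.14 and D.5).

This paper makes two contributions. First, we replace each half of that argument by one chain of inequalities (Theorem 4.3, proved in Appendix B.1). The only outside result used is Jensen's inequality. Second, the shorter argument replaces path counts by in-degrees. This gives one explicit welfare bound for all seed sets (Corollary 4.4), with a nodewise constant that is asymptotically attained on some graphs (Proposition 4.6).

## 2 Related Work

**Exposure reduction.** The model and the theorem are due to Cao et al. (2026), and theirs is the only earlier proof we know. We keep three elementary steps from it: separating seeded from non-seed exposure, writing the error as a difference of two Jensen gaps of concave interpolants, and expanding a factorial moment over pairs. We change how the gaps and the pair probabilities are bounded from above.

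**Jensen gaps.** Adding a quadratic to make a function convex is a classical device. It is the usual proof of Hölder's defect formula, which bounds the Jensen gap of a smooth function by its second derivative and a variance (Hölder, 1889; Steele, 2004, Chapter 6). Andrica and Raşa (1985) and Liao and Berg (2017) give related refinements. A variance bound is too weak here, because exposure variances can be of order $\varepsilon$. We apply the device on the integers, using the piecewise-linear interpolation of $\binom u2$, which vanishes on all of $[0,1]$.

**Live-edge bounds.** Kempe et al. (2003) gave live-edge representations of the Independent Cascade and Linear Threshold models and introduced triggering models. Splitting an activation event according to its last edge is standard; Abbe et al. (2017), for example, use it to bound expected spread recursively. We need only its crudest form, in which everything before the last edge is discarded.

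## 3 Problem Formulation

We use the setting and notation of Cao et al. (2026).

### 3.1 Propagation and steady-state welfare

Let $G=(V,E)$ be a directed graph on $n$ nodes, and let $d_j$ be the in-degree of $j$. A seed set $S\subseteq V$ starts a random process $z_t(S)\in\{0,1\}^n$, where $z_0(S)$ is the indicator vector of $S$. A seed budget $K$ is the constraint $|S|\le K$.

**Assumption 3.1 (Irreversible activation).** Each coordinate of $z_t(S)$ is nondecreasing in $t$, so the final state $z_\infty(S)=\lim_t z_t(S)$ exists.

Node $i$ has mean outcome $Y_i(z)$ in state $z$. Its activation probability and the welfare of $S$ are

$$
q_i(S):=\mathbb E[z_{i,\infty}(S)],\qquad F(S):=\sum_{i\in V}\mathbb E[Y_i(z_\infty(S))].
$$

### 3.2 Exposure mapping and outcome model

Each node $i$ has two source sets $N_i^+,N_i^-\subseteq V\setminus\{i\}$. They may overlap and need not consist of neighbors of $i$. Define

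$$
K_i^\pm(z):=\sum_{j\in N_i^\pm}z_j,\qquad
k_i^\pm(S):=\mathbb E[K_i^\pm(z_\infty(S))],\qquad
U_i^\pm(S):=\sum_{j\in N_i^\pm\setminus S}z_{j,\infty}(S).
$$

Thus $K_i^\pm(z_\infty(S))=|N_i^\pm\cap S|+U_i^\pm(S)$. Write $(u)_2:=u(u-1)$ and $\Delta^2f(u):=f(u+1)-2f(u)+f(u-1)$.

**Assumption 3.2 (Exposure-separable outcomes).** For every $i$ and $z$,

$$
Y_i(z)=\alpha_i z_i+f_i^+(K_i^+(z))-f_i^-(K_i^-(z)),
$$

where $\alpha_i\in\mathbb R$ and the responses $f_i^\pm:\mathbb Z_{\ge0}\to\mathbb R$ are nondecreasing, with $\Delta^2f_i^\pm(u)\le0$ for all integers $u\ge1$.

The curvature $\kappa_i^\pm:=\sup_{u\ge1}(-\Delta^2f_i^\pm(u))$ is finite, since it is at most $f_i^\pm(1)-f_i^\pm(0)$. Responses are extended to $[0,\infty)$ by linear interpolation between consecutive integers. The surrogate outcome and surrogate welfare are

$$
\widetilde Y_i(S):=\alpha_iq_i(S)+f_i^+(k_i^+(S))-f_i^-(k_i^-(S)),\qquad
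\widetilde F(S):=\sum_{i\in V}\widetilde Y_i(S).
$$

## 4 Framework and theoretical analysis

### 4.1 Structural reduction

The curvature bound holds for any law of the final state. The rate needs two more assumptions.

**Assumption 4.1 (Weak propagation).** The edge probabilities satisfy $0\le p_e\le\varepsilon\le1$ for all $e\in E$.

**Assumption 4.2 (Independent live edges).** Each edge $e$ is live with probability $p_e$, independently of the others. The finally active nodes are those reachable from $S$ along live edges.

**Theorem 4.3 (Exposure reduction; Cao et al., 2026, with explicit constants).** *Under Assumptions 3.1 and 3.2, every node $i$ and seed set $S$ satisfy*

$$
\bigl|\mathbb E[Y_i(z_\infty(S))]-\widetilde Y_i(S)\bigr|
\le\frac{\kappa_i^+}{2}\,\mathbb E[(U_i^+(S))_2]+\frac{\kappa_i^-}{2}\,\mathbb E[(U_i^-(S))_2].
\tag{1}
$$

*If Assumptions 4.1 and 4.2 also hold, then for every $S\subseteq V$,*

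$$
\mathbb E[(U_i^\pm(S))_2]\le C_i^\pm\varepsilon^2,\qquad
C_i^\pm:=\sum_{\substack{j,l\in N_i^\pm\\ j\ne l}}d_jd_l,
\tag{2}
$$

*where the sum is over ordered pairs. Hence $\mathbb E[Y_i(z_\infty(S))]=\widetilde Y_i(S)+O(\varepsilon^2)$, uniformly in $S$.*

The original statement asserts (2) for $|S|\le K$, with some constant depending on $G$, the source sets and $K$. The statement above therefore contains it.

Appendix B.1 gives the proof. For (1), a concave response becomes convex once $\kappa\binom u2$ is added, so Jensen's inequality bounds its gap from both sides. For (2), the activation indicator of a non-seed node is at most its number of live incoming edges. The indicators can be correlated, but these upper bounds are independent.

**Corollary 4.4 (Uniform welfare approximation).** *Under all four assumptions,*

$$
\max_{S\subseteq V}|F(S)-\widetilde F(S)|\le\frac{\varepsilon^2}{2}\sum_{i\in V}\bigl(\kappa_i^+C_i^++\kappa_i^-C_i^-\bigr).
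$$

### 4.2 Constants and scope

The results in this subsection are not needed for Theorem 4.3. They show that the shorter proof loses nothing quantitatively.

Let $A_j(S)$ be the number of simple directed paths from $S$ to $j$. The original proof yields the constant

$$
\max_{|S|\le K}\ \sum_{\substack{j,l\in N_i^\pm\setminus S\\ j\ne l}}A_j(S)A_l(S).
\tag{3}
$$

Take the complete directed graph with $n\ge3$, $K\ge1$ and $N_i^\pm=V\setminus\{i\}$. Counting Hamiltonian paths from $S=\{i\}$ shows that (3) is at least $(n-1)(n-2)((n-2)!)^2$, whereas $C_i^\pm<n^4$. On other graphs, an in-degree can exceed a path count. Ignoring the edges that the seeds cannot use handles this case.

**Proposition 4.5 (Comparison with path counts).** *For $j\notin S$, let $d_j(S)$ be the number of distinct last edges of simple paths from $S$ to $j$ that meet $S$ only at their first node. Then $d_j(S)\le\min\{d_j,A_j(S)\}$. Under Assumptions 4.1 and 4.2,*

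$$
q_j(S)\le\varepsilon\,d_j(S),\qquad
\mathbb E[(U_i^\pm(S))_2]\le\varepsilon^2\sum_{\substack{j,l\in N_i^\pm\setminus S\\ j\ne l}}d_j(S)\,d_l(S).
$$

Maximizing the last sum over $|S|\le K$ gives a constant that never exceeds (3). Since $U^2=U+(U)_2$, the proposition also gives the $O(\varepsilon)$ activation and exposure variances used in the Monte Carlo analysis of Cao et al. (2026).

**Proposition 4.6 (Sharpness).** *For every $K\ge1$ there is an instance with $|S|=K$, all edge probabilities equal to $\varepsilon$, and a node $i$ with $\kappa_i^+=1$ and $C_i^+>0$, such that (1) is an equality for all small $\varepsilon$ and*

$$
\mathbb E[(U_i^+(S))_2]=(1+o(1))\,C_i^+\varepsilon^2\qquad(\varepsilon\to0).
$$

**Triggering models.** The proof of (2) never uses independence among edges entering the same node. It applies unchanged when each node independently chooses a random set of live incoming edges, provided each edge is live with probability at most $\varepsilon$. In the Linear Threshold model with independent uniform thresholds, the final state has the law obtained when each node independently chooses at most one incoming edge, each with probability equal to its weight (Kempe et al., 2003). The theorem therefore also holds in that model when the weights are at most $\varepsilon$.

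## 5 Conclusion

The exposure reduction follows from two applications of Jensen's inequality and the independence of live in-degrees. The second-order rate requires no information about the routes by which a cascade reaches a node. Discarding those routes shortens the proof and gives constants that can be read from the degrees of the exposure sources.

### AI use statement

This paper, including its proofs, was written by an AI system.

## Appendix A. Limitations

The constant in (2) ignores the distance from the seeds to the exposure sources, so it can be loose for distant or high-degree sources. Corollary 4.4 sums these constants over all nodes and is, like the original, a fixed-graph bound. We do not revisit the identification, regression or optimization results of Cao et al. (2026).

## Appendix B. Proofs

### B.1 Proof of Theorem 4.3

Fix $i$, $S$ and a sign, and drop them from the notation $N,U,f,\kappa,C$.

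**Curvature bound.** Put $\mu=\mathbb E[U]$ and $g(x)=f(|N\cap S|+x)$. Let $b$ be the piecewise-linear interpolation of $u\mapsto(u)_2/2$ on $\mathbb Z_{\ge0}$, so that $b\ge0$ and $\Delta^2b=1$.

Both $g$ and $b$ are linear between consecutive integers, and at each positive integer their slopes change by their second differences. Since $-\kappa\le\Delta^2g\le0$, the function $g$ is concave and $g+\kappa b$ is convex. Jensen's inequality for these two functions gives

$$
\mathbb E[g(U)]\ \le\ g(\mu)\ \le\ g(\mu)+\kappa b(\mu)\ \le\ \mathbb E[g(U)]+\frac\kappa2\,\mathbb E[(U)_2].
\tag{4}
$$

Thus the gap $J:=g(\mu)-\mathbb E[g(U)]$ lies between $0$ and $\frac\kappa2\mathbb E[(U)_2]$. By Assumption 3.2, the gaps for the two signs satisfy $\mathbb E[Y_i(z_\infty(S))]-\widetilde Y_i(S)=J^--J^+$. This proves (1).

**Second-order rate.** Let $X_j$ be the number of live edges entering $j$, so that $\mathbb E[X_j]\le d_j\varepsilon$. The $X_j$ are independent because they count disjoint sets of edges. An active non-seed node has a live incoming edge, so $z_{j,\infty}\le X_j$ for $j\notin S$. Summing over ordered pairs of distinct nodes of $N\setminus S$,

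$$
\mathbb E[(U)_2]=\sum_{j\ne l}\mathbb E[z_{j,\infty}z_{l,\infty}]\ \le\ \sum_{j\ne l}\mathbb E[X_j]\,\mathbb E[X_l]\ \le\ C\varepsilon^2.
\tag{5}
$$

This proves (2), and substituting it into (1) gives the $O(\varepsilon^2)$ statement. ∎

### B.2 Proof of Corollary 4.4

Substitute (2) into (1) and sum over $i$. The resulting bound does not depend on $S$. ∎

### B.3 Proof of Proposition 4.5

The edges counted by $d_j(S)$ all enter $j$, and distinct last edges belong to distinct paths. Hence $d_j(S)\le\min\{d_j,A_j(S)\}$.

Let $X_j'$ be the number of these edges that are live. If $j\notin S$ is active, a shortest live path from $S$ to $j$ is simple and meets $S$ only at its first node. Therefore $z_{j,\infty}(S)\le X_j'$. The $X_j'$ are independent, with $\mathbb E[X_j']\le\varepsilon d_j(S)$. Taking expectations gives the first bound, and (5) with $X_j'$ in place of $X_j$ gives the second. ∎

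### B.4 Proof of Proposition 4.6

Take a set $S$ of $K$ seeds, a disjoint set $N_i^+$ of $m\ge2$ sources, and one further node $i$. Draw an edge from every seed to every source and from every source to $i$, each with probability $\varepsilon$. Then $C_i^+=m(m-1)K^2$. The count $U=U_i^+(S)$ is binomial with parameters $m$ and $p=1-(1-\varepsilon)^K$, so

$$
\mathbb E[(U)_2]=m(m-1)p^2=(1+o(1))\,C_i^+\varepsilon^2.
$$

Set $f_i^-=0$, $f_i^+(0)=0$ and $f_i^+(u+1)-f_i^+(u)=\max\{m-u,0\}$. These responses satisfy Assumption 3.2, with $\kappa_i^+=1$ and $\kappa_i^-=0$. On $[0,m]$ we have $g(x)+b(x)=mx$, so the last inequality in (4) is an equality. If $\varepsilon\le1/(mK)$, then $\mu=mp\le1$ and $b(\mu)=0$, so the middle inequality is also an equality. Hence $J^+=\frac12\mathbb E[(U)_2]$ and $J^-=0$, which is equality in (1). ∎
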